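# Exact Privacy Bounds Given the Integer Rényi Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the strongest differential privacy guarantee that follows when all integer-order Rényi divergences of a mechanism equal those of the $\mu$-Gaussian mechanism. The answer is an explicit curve built from a theta function. As $\mu\to0$ it gives Gaussian differential privacy with the sharp parameter $\mu+\mu^3/6+o(\mu^3)$, whereas Rényi upper bounds lose a constant factor. For fully adaptive composition of discrete Gaussian mechanisms, the sharp parameter is $\mu+\mu^3/24+o(\mu^3)$.

## I. Introduction

Private learning algorithms are commonly analyzed with the *moments accountant* [1]. One computes integer moments of the likelihood ratio at each step, multiplies them over the steps, and converts the result into an $(\varepsilon,\delta)$ guarantee. The conversion treats the moments as upper bounds [2], [3], and it is loose. After several improvements [4]–[6], Riess et al. [7] proved a conjecture of Zhu et al. [8] identifying the best possible conversion of upper bounds. But the accountant often knows the moments exactly, and then it is unclear how much of the loss is necessary. We therefore ask: "How much privacy do the exact values of all the integer moments guarantee?"

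We settle this question for the moments of the Gaussian mechanism. These are the limiting moments of noisy stochastic gradient descent. They are also the exact moments of every adaptive composition of continuous and discrete Gaussian mechanisms that spends a fixed budget. Our lower bound constructs mechanisms that have these moments and leak more than the Gaussian does. Our upper bound shows that nothing with these moments leaks more than our constructions. The bounds agree at every noise level and every false-positive rate.

The result shows that most of the accountant's loss at high privacy is avoidable, but not all of it. Fix $\varepsilon>0$ and increase the noise. Every conversion of Rényi upper bounds inflates the Gaussian $\delta$ by a factor of order at least $\sqrt{\log(1/\delta)}$. For exact integer moments the optimal factor tends to
$$\frac{\varepsilon}{\sinh\varepsilon}\,e^{\varepsilon\coth\varepsilon-1},$$
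which is $1.16$ at $\varepsilon=1$. For fully adaptive discrete Gaussian mechanisms, in any dimension, the optimal factor is the same expression at $\varepsilon/2$.

The closest earlier work concerns whether the moments determine the privacy loss at all. Sommer et al. [9] observed that they do if they grow slowly enough. The Gaussian moments grow too fast: the log-normal law is not determined by its moments [10], [11], and the discrete Gaussian has the same integer-order divergences as the continuous one [6]. We know of no earlier determination of how much privacy this ambiguity costs. Fixed compositions of discrete Gaussians can be evaluated numerically [6], [12], and continuous Gaussians compose without loss under full adaptivity [13], [14]. Our tools are classical. They are the orthogonal Laurent polynomials of the log-normal law and their limits [15], the interpolation method of Chebyshev, Markov and Krein [16], and band-limited majorants [17], [18].

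Section II defines the problem. Section III constructs the extremal mechanisms, and Section IV proves that they are extremal. Section V compares the result with Gaussian noise and with earlier conversions, using two lemmas proved in the appendix. Section VI lists what remains open.

## II. Privacy Profiles and Moments

Let $P$ and $Q$ be mutually absolutely continuous output laws on two neighboring data sets, and let $R=dP/dQ$. A randomized test $\chi$ has size $\mathbb E_Q\chi$ and power $\mathbb E_P\chi$. The *privacy profile* of the pair is
$$\delta_{P,Q}(\varepsilon)=\mathbb E_Q(R-e^\varepsilon)_+=\max_\chi\,(\mathbb E_P\chi-e^\varepsilon\mathbb E_Q\chi),\qquad\varepsilon\in\mathbb R.\tag{II.1}$$
Exchanging the two laws gives
$$\delta_{Q,P}(-\varepsilon)=1-e^{-\varepsilon}+e^{-\varepsilon}\delta_{P,Q}(\varepsilon).\tag{II.2}$$
Write $\delta_\mu$ for the profile of $(N(\mu,1),N(0,1))$. A pair has *$\mu$-Gaussian differential privacy* ($\mu$-GDP) if $\delta_{P,Q}\le\delta_\mu$ on $\mathbb R$ [19]. Throughout, $\rho=\mu^2/2$.

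Let $\mathcal M_\rho$ be the set of pairs with
$$\mathbb E_QR^n=m_n:=e^{\rho n(n-1)}\qquad\text{for all }n\in\mathbb Z.$$
Equivalently, the Rényi divergences satisfy $D_n(P\|Q)=D_n(Q\|P)=\rho n$ for $n=2,3,\dots$. This set contains the Gaussian pair and is closed under exchange. We want to compute
$$\delta^*(\varepsilon)=\sup_{(P,Q)\in\mathcal M_\rho}\delta_{P,Q}(\varepsilon).$$

Put $S=\frac12+\frac{\log R}{2\rho}$ and $\sigma(ds)=e^{\rho s^2}Q(S\in ds)$. The moment constraints become
$$\int e^{-\rho(s-n)^2}\,d\sigma(s)=1\qquad\text{for all }n\in\mathbb Z.\tag{II.3}$$
Conversely, a positive measure satisfying (II.3) gives the pair $P=e^{-\rho(s-1)^2}\sigma$, $Q=e^{-\rho s^2}\sigma$ in $\mathcal M_\rho$. Exchange corresponds to the reflection $s\mapsto1-s$. For the Gaussian pair, $\sigma$ is $\sqrt{\rho/\pi}$ times Lebesgue measure. The threshold $R=e^\varepsilon$ lies at $s_\varepsilon=\frac12+\frac{\varepsilon}{2\rho}$.

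Now consider an analyst who interacts with a data set for an arbitrary finite number of rounds. In round $t$ the analyst uses the past to choose a query $f_t$, a scale $\tau_t$ and a center $c_t$. The answer is the value of $f_t$ plus noise $Z_t$ with density proportional to $e^{-(z-c_t)^2/2\tau_t^2}$. The density is either on $\mathbb R$ or, if $f_t$ is integer valued, on $\mathbb Z$. A vector query with independent noise coordinates counts as several rounds. The analyst's own randomness is included in the transcript.

For neighbors $D,D'$, put $v_t=f_t(D)-f_t(D')$ and $r_t=v_t^2/2\tau_t^2$. Let $\mathcal D_\rho$ be the set of pairs of transcript laws for which $\sum_tr_t=\rho$ always. Upper bounds for $\mathcal D_\rho$ also hold when $\sum_tr_t\le\rho$, because one can append a continuous round that spends the remainder and then discard its answer.

**Lemma II.1.** *We have $\mathcal D_\rho\subset\mathcal M_\rho$. For a pair in $\mathcal D_\rho$ and $n\in\mathbb Z$, the measure $R^nQ/m_n$ is the law of the transcript when round $t$ is answered with $f_t(D')+nv_t+Z_t$.*

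*Proof.* Condition on the past. Let $X$ be the answer minus $f_t(D')$, and let $R_t$ be the conditional likelihood ratio. Completing the square gives
$$R_t^n\,e^{-(X-c_t)^2/2\tau_t^2}=e^{r_tn(n-1)}\,e^{-(X-nv_t-c_t)^2/2\tau_t^2}.$$
Translation by $nv_t$ preserves the base measure in both cases. Multiply over the rounds and use $\sum_tr_t=\rho$. ∎

This combines the calculation in [6] with the equality case of the Rényi filter [20].

## III. Lower Bounds for the Worst-Case Profile

Our strategy is to place an atom of $\sigma$ at a prescribed point $s$ and to meet (II.3) with atoms spread as sparsely as possible. We first describe the measure, and then obtain it as a limit of quadrature rules.

Let $p=e^{-\pi^2/2\rho}$ and define
$$\vartheta(s)=\sum_{k\ge0}p^{k(k+1)}\cos\big((k+\tfrac12)\pi s\big)=\cos\frac{\pi s}{2}\prod_{k\ge1}(1-p^{2k})(1+2p^{2k}\cos\pi s+p^{4k}).$$
The second equality is Jacobi's product formula [21, Ch. 21]. Thus $\vartheta$ is even, $\vartheta(s+2)=-\vartheta(s)$, $\vartheta>0$ on $(-1,1)$, and $\vartheta'<0$ on $(0,1]$. By Poisson summation,
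$$\vartheta(s)\ \text{is a positive constant times}\ \sum_{k\in\mathbb Z}(-1)^ke^{-\rho(s-2k)^2/2}.\tag{III.1}$$
For $|u|\le\frac12$, write $\vartheta_\pm=\vartheta(u\pm\frac12)$ and set
$$g(u)=e^{-\rho u}\frac{\vartheta_+}{\vartheta_-},\qquad w(u)=\rho\vartheta_+\vartheta_-+\vartheta_+\vartheta_-'-\vartheta_+'\vartheta_-.$$
The function $w$ is even and strictly positive, and $g'=-e^{-\rho u}w/\vartheta_-^2$. So $g$ decreases from $\infty$ to $0$. Also $g(-u)=1/g(u)$.

Given $s=n+u_0$ with $n\in\mathbb Z$ and $|u_0|\le\frac12$, define $u_j$ and $s_j$ for $j\in\mathbb Z$ by
$$g(u_j)=e^{2\rho j}g(u_0),\qquad s_j=n+2j+u_j.\tag{III.2}$$
If $|u_0|=\frac12$, this means $s_j=s+2j$ for either choice of $n$. The $u_j$ are nonincreasing, so
$$1\le s_{j+1}-s_j\le2.\tag{III.3}$$
Let $\sigma_s$ put mass $1/(Z\,w(u_j))$ at $s_j$, where $Z=\sum_{j\in\mathbb Z}e^{-\rho s_j^2}/w(u_j)$. Finally, define
$$\alpha(s)=\frac1Z\sum_{j\ge0}\frac{e^{-\rho s_j^2}}{w(u_j)},\qquad\beta(s)=\frac1Z\sum_{j\ge0}\frac{e^{-\rho(s_j-1)^2}}{w(u_j)}.\tag{III.4}$$

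For the quadrature rules we work with the value $x$ of $R$. Put $q=e^{-2\rho}$, and use $q$-binomial coefficients to define
$$A_N(x)=\sum_{k=-N}^N\binom{2N}{N+k}_{\!q}(-1)^kq^{k^2}x^k,\qquad B_N(x)=A_N(x/q),$$
and $W_N=x(A_N'B_N-A_NB_N')$. Let $\Pi[a,b]$ be the span of $x^a,x^{a+1},\dots,x^b$.

**Lemma III.1.** *For $0\le\lambda\le1$, the function $V_N=(1-\lambda)A_N+\lambda B_N$ has $2N$ simple positive zeros $x_1<\dots<x_{2N}$. They carry a probability measure $\nu_N$ with $\int x^a\,d\nu_N=m_a$ for all integers $|a|<2N$. The product $\nu_N(\{x_i\})W_N(x_i)$ does not depend on $i$.*

*Proof.* Let $\mathcal L$ denote integration against the log-normal law of $R$ for the Gaussian pair, so that $\mathcal Lx^a=m_a$. We have $m_{a+k}=m_aq^{-k(k-1)/2-ak}$. The $q$-binomial theorem, in the form
$$\sum_{k=-N}^N\binom{2N}{N+k}_{\!q}q^{k(k+1)/2}y^k=\prod_{i=1}^N(1+q^iy)(1+q^{i-1}/y),$$
therefore gives
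$$\mathcal L(x^aA_N)=m_a\prod_{i=1}^N(1-q^{i-a})(1-q^{i-1+a}).$$
For $B_N$, replace $a$ by $a+1$ in the product. Hence $A_N$ and $B_N$ are both orthogonal to $\Pi[1-N,N-1]$.

It follows that $V_N$ changes sign at least $2N-1$ times on $(0,\infty)$, since otherwise some element of $\Pi[1-N,N-1]$ would have the same sign pattern. The polynomial $x^NV_N$ has degree $2N$. So these zeros are simple, and there is exactly one more, which is real and distinct from them. It is positive because the coefficients alternate in sign.

Choose weights at the $x_i$ that reproduce $\mathcal L$ on $\Pi[1-N,N]$. An element of $\Pi[1-2N,2N-1]$ differs from its interpolant in that space by $V_N$ times an element of $\Pi[1-N,N-1]$. So the weights reproduce $\mathcal L$ on all of $\Pi[1-2N,2N-1]$. Applying this to $xV_N(x)^2/(x-x_i)^2$ shows that they are positive.

For the last claim, let
$$K(x,y)=\frac{A_N(x)B_N(y)-B_N(x)A_N(y)}{x-y},$$
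which lies in $\Pi[-N,N-1]$ in each variable. For $1-N\le a\le N$, the quotient $(x^a-y^a)/(x-y)$ lies in $\Pi[1-N,N-1]$ as a function of $x$. Orthogonality gives
$$\mathcal L_x\big(x^aK(x,y)\big)=y^a\,\mathcal L_xK(x,y).$$
The left side is in $\Pi[-N,N-1]$ as a function of $y$. Taking $a=N$ and $a=1-N$ forces $\mathcal L_xK(x,y)$ to be a constant times $1/y$.

The vectors $(A_N(x_i),B_N(x_i))$ all lie on one line through the origin, so $K(x_j,x_i)=0$ for $j\ne i$. Therefore $x_i\,\mathcal L_xK(x,x_i)=\nu_N(\{x_i\})W_N(x_i)$, which proves the claim. ∎

**Theorem III.1.** *For every real $s$, the measure $\sigma_s$ satisfies (II.3). The corresponding pair $(P_s,Q_s)\in\mathcal M_\rho$ has a test of size $\alpha(s)$ and power $\beta(s)$.*

*Proof.* By the symmetries of $g$ and $w$, reflection takes $\sigma_s$ to a multiple of $\sigma_{1-s}$. Reflection also preserves (II.3), whose case $n=0$ fixes the normalization. So we may assume that the integer $n$ in (III.2) is odd.

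As $N\to\infty$, the $q$-binomial coefficients stay bounded, and for each fixed $k$ they tend to $\prod_{i\ge1}(1-q^i)^{-1}$. Up to this factor, $A_N$, $B_N$, $V_N$ and $W_N$ converge locally uniformly on $\mathbb C\setminus\{0\}$ to
$$A(x)=\sum_{k\in\mathbb Z}(-1)^kq^{k^2}x^k,\qquad B(x)=A(x/q),$$
and to the corresponding $V$ and $W$, with the factor squared for $W$. Write $x=e^{\rho(2y-1)}$. By (III.1), up to a common constant,
$$A=e^{\rho(y-1/2)^2/2}\,\vartheta(y-\tfrac12),\qquad B=e^{\rho(y+1/2)^2/2}\,\vartheta(y+\tfrac12).$$

Let $y=k+u$ with $k$ an integer. If $k$ is even and $|u|<\frac12$, then $AB>0$, so $V\ne0$. If $k$ is odd and $|u|\le\frac12$, then
$$A/B=-e^{-\rho k}g(u),\qquad W=\frac{B^2}{2\rho}\,\frac{d}{dy}\frac AB=\text{const}\cdot e^{\rho y^2}w(u),$$
where the constant is positive and the endpoints are handled by continuity. Choose $\lambda\in[0,1]$ with $\lambda/(1-\lambda)=e^{-\rho n}g(u_0)$. Then the positive zeros of $V$ are exactly at $y=s_j$. They are simple because $W\ne0$ there.

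The moments of $\nu_N$ make the sequence tight on $(0,\infty)$ and make every power of $x$ uniformly integrable. A subsequence therefore converges weakly to a law $\nu$ having all the moments $m_a$. By Hurwitz's theorem, the zeros of $V_N$ converge one-to-one to those of $V$ on compact subintervals. So $\nu$ is carried by the zeros of $V$, and by Lemma III.1 its masses are proportional to $1/W$, that is, to $e^{-\rho s_j^2}/w(u_j)$. Thus $\nu$ corresponds to $\sigma_s$. The required test is the indicator of $\{S\ge s\}$. ∎

## IV. Upper Bound for the Worst-Case Profile

To match the lower bound, we squeeze the function $(x-K)_+$ between combinations of the powers whose expectations are known.

**Lemma IV.1.** *Let $M=2N$, let $0<x_1<\dots<x_M$, and let $\Pi=\Pi[1-M,M-1]$.*

1. *If $1\le k<M$, there are $K\in(x_k,x_{k+1})$ and $H\in\Pi$ with $H\ge(x-K)_+$ on $(0,\infty)$ and equality at every $x_i$.*
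2. *If $1<k<M$, there is $H\in\Pi$ with $H\le(x-x_k)_+$ on $(0,\infty)$ and equality at every $x_i$.*

*Proof.* Count positive zeros with multiplicity. By Descartes' rule, a nonzero $H\in\Pi$ has at most $2M-2$ zeros. If $H$ is not affine, then $H''$ has at most $2M-4$.

1) We seek $H\in\Pi$ and an affine $\ell$ such that $H$ has double zeros at $x_1,\dots,x_k$ and $H-\ell$ has double zeros at $x_{k+1},\dots,x_M$. These are $2M$ homogeneous conditions on $2M+1$ unknowns, so there is a nonzero solution. Its $H$ is not affine, since that would force $H=\ell=0$.

By Rolle's theorem, $H''$ has $2k-2$ zeros in $(x_1,x_k)$ and $2(M-k)-2$ zeros in $(x_{k+1},x_M)$. It can have no others, so after a change of sign $H''>0$ on $[x_k,x_{k+1}]$. A further zero of $H$ in $(0,x_{k+1}]$, or of $H-\ell$ in $[x_k,\infty)$, would give $H''$ a further zero. Hence $H\ge0$ on the first interval and $H\ge\ell$ on the second, and $\ell(x_k)<0<\ell(x_{k+1})$. Rescale so that $\ell=x-K$.

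2) Let $\ell=x-x_k$. Require double zeros of $H$ at $x_i$ for $i<k$, a zero at $x_k$, and double zeros of $H-\ell$ at $x_i$ for $i>k$. These $2M-1$ conditions have a unique solution by the zero count above.

Rolle's theorem gives $\xi\in(x_{k-1},x_k)$ and $\xi'\in(x_k,x_{k+1})$ with $H'(\xi)=0$ and $H'(\xi')=1$. It also gives $2k-3$ zeros of $H''$ below $\xi$ and $2(M-k)-1$ above $\xi'$. There are no others, so $H''>0$ on $[\xi,\xi']$ and $0<H'(x_k)<1$. As before, $H$ has no further zero in $(0,x_k]$, and $H-\ell$ has none in $[x_k,\infty)$. Each is therefore nonpositive on its interval. ∎

**Theorem IV.1.** *Let $(P,Q)\in\mathcal M_\rho$. For every $s$, each test of size at most $\alpha(s)$ has power at most $\beta(s)$, and the values $\alpha(s)$ fill $(0,1)$. For every real $\varepsilon$,*
$$\beta(s_\varepsilon)-e^\varepsilon\alpha(s_\varepsilon)\ \le\ \delta_{P,Q}(\varepsilon)\ \le\ \sup_{s\in\mathbb R}\{\beta(s)-e^\varepsilon\alpha(s)\}=\delta^*(\varepsilon).\tag{IV.1}$$
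*None of these bounds can be improved.*

*Proof.* Let $x<x'$ be consecutive atoms of $R$ under $Q_s$. We claim that there is $K\in[x,x']$ such that every $(P,Q)\in\mathcal M_\rho$ satisfies
$$\delta_{P,Q}(\log K)\le\delta_{P_s,Q_s}(\log K),\tag{IV.2}$$
$$\delta_{P,Q}(\log y)\ge\delta_{P_s,Q_s}(\log y)\quad\text{for }y\in\{x,x'\}.\tag{IV.3}$$
By (II.2) the claim is invariant under exchange, so we may again take $n$ odd.

In the proof of Theorem III.1, $x$ and $x'$ are limits of consecutive interior atoms of $\nu_N$. Apply part 1 of Lemma IV.1 to those atoms, obtaining $K_N$ and $H$. Then
$$\mathbb E_Q(R-K_N)_+\le\mathbb E_QH(R)=\int H\,d\nu_N=\int(y-K_N)_+\,d\nu_N(y).$$
A convergent subsequence of the $K_N$ gives (IV.2), by uniform integrability. Part 2 gives (IV.3) in the same way.

Use (IV.2) for the atoms at $s_{-1}$ and $s_0=s$. A test of size $a$ and power $b$ satisfies
$$b-Ka\le\delta_{P_s,Q_s}(\log K)=\beta(s)-K\alpha(s).$$
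So $a\le\alpha(s)$ implies $b\le\beta(s)$.

The points $s_j$ and the numbers $w(u_j)$ depend continuously on $s$. The masses of $\sigma_s$ are bounded uniformly in $s$, by (III.3) and the positivity of $w$. Hence $\alpha$ and $\beta$ are continuous, and they tend to $1$ at $-\infty$ and to $0$ at $+\infty$. The upper bound in (IV.1) now follows from (II.1), with tests of size $0$ or $1$ covered by these limits. The lower bound is (IV.3) for $s=s_\varepsilon$. Theorem III.1 shows that all the bounds are sharp. ∎

For example, the pair with $s=\frac32$ is symmetric under exchange. For its atoms $q<1/q$, inequality (IV.2) thus holds at both $K$ and $1/K$. It then holds at $1$, since on this interval the left side is convex in $K$ and the right side is affine. The largest membership-inference advantage allowed by the moments is therefore
$$\delta^*(0)=\frac{\sum_{j\ge0}(-1)^je^{-\rho j(j+1)}}{\sum_{j\ge0}e^{-\rho j(j+1)}}.$$

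The theorem also gives a bound that needs no theta functions.

**Corollary IV.1.** *For every $\mu>0$, each pair in $\mathcal M_\rho$, and so each pair in $\mathcal D_\rho$, is $\mu'$-GDP with*
$$\mu'=\mu+\tfrac2\mu\log\cosh(\mu^2)\le\mu+\mu^3.$$

*Proof.* By Theorem IV.1 it suffices to treat $(P_s,Q_s)$. Let $K=e^\varepsilon$ lie between consecutive atoms $K_\pm=e^{\mu(z_0\pm b)-\rho}$ of $R$. Here $b\le\mu$ by (III.3). The profile is affine in $K$ between these atoms. By (IV.3), applied to the Gaussian pair, it lies below the chord $\beta_0-K\alpha_0$ of $\delta_\mu(\log K)$ over $[K_-,K_+]$.

Let $\bar\Phi$ be the standard normal tail function, and write $K=e^{\mu z-\rho}$. The derivative of $\delta_\mu(\log K)$ with respect to $K$ is $-\bar\Phi(z)$. The derivative of $\delta_\mu(\log K)/K$ with respect to $1/K$ is $\bar\Phi(z-\mu)$. So if $U$ has density proportional to $e^{\mu u}$ on $[-b,b]$, then
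$$\alpha_0=\mathbb E\,\bar\Phi(z_0+U),\qquad\beta_0=\mathbb E\,\bar\Phi(z_0-U-\mu).$$
The $t$-quantile of $U$ exceeds that of $-U$ by
$$\tfrac1\mu\log\Big[\big(te^{\mu b}+(1-t)e^{-\mu b}\big)\big(te^{-\mu b}+(1-t)e^{\mu b}\big)\Big]\le\tfrac2\mu\log\cosh(\mu b)\le\mu'-\mu.$$
Hence $\beta_0\le\mathbb E\,\bar\Phi(z_0+U-\mu')$. The test of $N(0,1)$ against $N(\mu',1)$ with random threshold $z_0+U$ thus has size $\alpha_0$ and power at least $\beta_0$. This gives $\beta_0-K\alpha_0\le\delta_{\mu'}(\varepsilon)$. ∎

An actual accountant stores finitely many moments, and they may be only approximately Gaussian. The same curve governs this case.

**Corollary IV.2.** *Suppose that each integer moment of a sequence of pairs $(P_T,Q_T)$ converges to the corresponding $m_n$. Let $\delta_{T,N}(\varepsilon)$ be the supremum of the profile over pairs that share with $(P_T,Q_T)$ the moments of orders $|n|\le N$. Then*
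$$\liminf_{T\to\infty}\delta_{T,N}(\varepsilon)\ge\delta^*(\varepsilon)\ \text{ for every }N\ge1,\qquad\lim_{N\to\infty}\limsup_{T\to\infty}\delta_{T,N}(\varepsilon)=\delta^*(\varepsilon).$$

*Proof.* For the first claim we prescribe part of the measure and leave the rest to a truncated moment problem, a device also used in [22] for the Bayes error. The vector $m=(m_n)_{|n|\le N}$ is interior to the cone of moment vectors of measures on $(0,\infty)$. This is because every nonzero nonnegative element of $\Pi[-N,N]$ has a positive log-normal integral.

Let $m^T$ be the moment vector of $(P_T,Q_T)$, and let $0<\eta<1$. For large $T$, the vector $m^T-(1-\eta)m$ has a representing measure. Add it to $1-\eta$ times the law of $R$ under $Q$, for any $(P,Q)\in\mathcal M_\rho$. The sum has moments $m^T$, including those of orders $0$ and $1$. It is therefore the law of a likelihood ratio, and its profile is at least $(1-\eta)\delta_{P,Q}$.

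If the second claim failed, there would be laws of $R$ whose moments all converge to the $m_n$ and whose profiles at $\varepsilon$ exceed $\delta^*(\varepsilon)$ by a fixed amount. Tightness and uniform integrability would then give a pair in $\mathcal M_\rho$ with profile above $\delta^*(\varepsilon)$. ∎

The usual analysis of noisy gradient descent with sampling rate $\gamma$ uses the $T$-fold product of the pair $\big((1-\gamma)N(0,\tau^2)+\gamma N(1,\tau^2),\,N(0,\tau^2)\big)$ [1], [8]. Take $\gamma=a/\sqrt T$. A second-order Taylor expansion in $\gamma$ shows that Corollary IV.2 applies with $\mu^2=a^2(e^{1/\tau^2}-1)$.

## V. Comparison to Gaussian Noise

We now measure how far the worst case is from the Gaussian, both for $\mathcal M_\rho$ and for the smaller set $\mathcal D_\rho$. Define
$$C(h)=\frac{h/2}{\sinh(h/2)}\exp\Big(\frac h2\coth\frac h2-1\Big),\qquad J(h)=\frac{C(h)-1}{h^2}.$$
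The function $J$ extends continuously to $[0,\infty]$, with $J(0)=1/24$ and $J(\infty)=0$. With $t_k=(h/2\pi k)^2$, the product formula for $\sinh$ gives
$$\log C(h)=\sum_{k\ge1}\Big(\frac{2t_k}{1+t_k}-\log(1+t_k)\Big)\le\sum_{k\ge1}t_k=\frac{h^2}{24}.\tag{V.1}$$

**Theorem V.1.** *Let $(\mathcal C,\Delta)$ be $(\mathcal M_\rho,2)$ or $(\mathcal D_\rho,1)$, and let $\mu\to0$.*

1. *For each fixed $\varepsilon>0$, we have $\sup_{\mathcal C}\delta_{P,Q}(\varepsilon)/\delta_\mu(\varepsilon)\to C(\Delta\varepsilon)$.*
2. *The least $\mu'$ for which all pairs in $\mathcal C$ are $\mu'$-GDP is $\mu+\Delta^2\mu^3/24+o(\mu^3)$.*

*Proof.* Let $\varphi$ be the standard normal density. Put $\Gamma=\mu^3\varphi(\varepsilon/\mu-\mu/2)$ and $F_h(y)=y_+e^{-hy}$. Let $\bar\sigma$ be $\sqrt{\pi/\rho}\,\sigma$ written in the coordinate $y=s-s_\varepsilon$. For the Gaussian pair, $\bar\sigma$ is Lebesgue measure. Expanding the square in
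$$\delta_{P,Q}(\varepsilon)=\int e^{-\rho(s-1)^2}(1-e^{-2\rho y})_+\,d\sigma(s)$$
gives
$$\frac{\delta_{P,Q}(\varepsilon)}{\Gamma}=\frac1{2\rho}\int_{\varepsilon-\rho}^{\varepsilon+\rho}\int F_h(y)e^{-\rho y^2}\,d\bar\sigma(y)\,dh.\tag{V.2}$$
In particular, $\delta_\mu(\varepsilon)/\Gamma\to\varepsilon^{-2}$ for fixed $\varepsilon>0$.

We first show that, uniformly over $\mathcal C$ and over all $\varepsilon\ge0$,
$$\frac{\delta_{P,Q}(\varepsilon)-\delta_\mu(\varepsilon)}{\Gamma}\le\Delta^2J(\Delta\varepsilon)+o(1).\tag{V.3}$$
Choose an integer $n$ with $d=n-s_\varepsilon\in[1,2)$. Put $\Lambda=e^{-\rho(y-d)^2}\bar\sigma$ and $\Lambda_0=e^{-\rho(y-d)^2}dy$. We have
$$F_h(y)e^{-\rho y^2}=e^{\rho d^2}F_{h+2\rho d}(y)\,e^{-\rho(y-d)^2}.$$
So the left side of (V.3) is $e^{\rho d^2}$ times an average of $\int F_h\,d(\Lambda-\Lambda_0)$ over values $h\in[\varepsilon+\rho,\varepsilon+5\rho]$.

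Fix $\Delta'>\Delta$ and put $\Omega=2\pi/\Delta'$. By Lemma A.1, the Fourier transforms of $\Lambda$ and $\Lambda_0$ differ by at most $\sqrt{\pi/\rho}\,e^{-\kappa/\rho}$ on $[-\Omega,\Omega]$. By Lemma A.2, the function $H(y)=\Delta'H_{h\Delta'}(y/\Delta')$ majorizes $F_h$, has Fourier transform supported in that interval, and satisfies $\int(H-F_h)\,dy=\Delta'^2J(\Delta'h)$. Since $h\ge\rho$, also $\|H\|_1\le\rho^{-2}+O(1)$. Fourier inversion gives
$$\int F_h\,d\Lambda\le\int H\,d\Lambda=\int H\,d\Lambda_0+o(1)\le\int F_h\,d\Lambda_0+\Delta'^2J(\Delta'h)+o(1).$$
Let $\rho\to0$ and then $\Delta'\downarrow\Delta$. Continuity of $J$ on $[0,\infty]$ gives (V.3), and hence the upper bound in part 1.

For the lower bound, take $u$ from Lemma A.2 with $h=\Delta\varepsilon$. It suffices to find pairs for which, for each $j\ge0$, an atom of $\bar\sigma$ tends to $\Delta(u+j)$ with mass tending to $\Delta$. By Fatou's lemma, the lower limit of (V.2) is then at least
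$$\Delta^2\sum_{j\ge0}F_{\Delta\varepsilon}(u+j)=C(\Delta\varepsilon)/\varepsilon^2.$$

For $\mathcal D_\rho$, take one discrete query with $v=1$ and $\tau^2=1/2\rho$. Then $\sigma$ is uniform on $\mathbb Z-c$, with masses $(1+o(1))\sqrt{\rho/\pi}$. Choose the center $c$ so that this lattice contains $s_\varepsilon+u$.

For $\mathcal M_\rho$, take $\sigma_s$ with $s=s_\varepsilon+2u$. As $\rho\to0$, $\vartheta(s)\to\cos(\pi s/2)$ in $C^1$, so $w\to\pi/2$ uniformly. Thus $|(\log g)'|=w/(\vartheta_+\vartheta_-)\ge1$ for small $\rho$, and by (III.2) all gaps $s_{j+1}-s_j$ lie in $[2-2\rho,2]$. A Riemann sum for $Z$ shows that every mass is $(2+o(1))\sqrt{\rho/\pi}$. This proves part 1.

For part 2, let $\mu'=\mu+\gamma\mu^3$ with $\gamma>0$ fixed. The identity $\partial_m\delta_m(\varepsilon)=\varphi(\varepsilon/m-m/2)$ and the substitution $m=\mu+t\mu^3$ give
$$\frac{\delta_{\mu'}(\varepsilon)-\delta_\mu(\varepsilon)}{\Gamma}=\int_0^\gamma(1+o(1))\,e^{(1+o(1))\varepsilon^2t}\,dt,\tag{V.4}$$
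where both $o(1)$ terms are uniform in $t$ and $\varepsilon$.

Suppose $\gamma>\gamma'>\Delta^2/24$. For small $\mu$, both factors $1+o(1)$ exceed $\gamma'/\gamma$. Then (V.4) is at least
$$\int_0^{\gamma'}e^{\varepsilon^2t}\,dt\ge\Delta^2J(\Delta\varepsilon)+\gamma'-\frac{\Delta^2}{24},$$
where we used (V.1). By (V.3), $\delta_{P,Q}\le\delta_{\mu'}$ for all $\varepsilon\ge0$. Since $\mathcal C$ is closed under exchange, (II.2) extends this to $\varepsilon<0$.

Suppose instead that $\gamma<\Delta^2/24$. Since $J(0)=1/24$, there is $\varepsilon>0$ with $e^{\gamma\varepsilon^2}<C(\Delta\varepsilon)$. By (V.4), $\delta_{\mu'}(\varepsilon)/\delta_\mu(\varepsilon)\to e^{\gamma\varepsilon^2}$. Part 1 then shows that $\mu'$-GDP fails for small $\mu$. ∎

So in this limit no adaptive strategy is worse than a single counting query. If only the center $c=0$ is allowed, the factor $C(\varepsilon)$ is still attained along a sequence $\rho\to0$. The one-query case of part 2, combined with [13], [14], would be another route to part 2 for $\mathcal D_\rho$. For part 1, that route gives the factor $e^{\varepsilon^2/24}$, whereas $C(\varepsilon)$ grows only linearly.

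To compare with earlier conversions, suppose one knows only that both Rényi divergences are at most $\rho a$ at every real order $a>1$. Randomized response with parameter $\mu$ satisfies this [3], and its total variation is $\tanh(\mu/2)$. Hence no GDP parameter below $(\sqrt{\pi/2}-o(1))\mu$ can be certified.

For fixed $\varepsilon>0$, consider the two-point pair with $P(\{1\})=b=\frac12e^{-\varepsilon^2/4\rho}$ and $Q(\{1\})=be^{-\varepsilon-\rho}$. For small $\rho$ and all $t>0$,
$$\mathbb E_PR^t\le1+b\big(e^{t(\varepsilon+\rho)}-1\big)\le e^{\rho t(t+1)}.$$
If the right side is at least $2$, this follows from $be^{t(\varepsilon+\rho)}\le\frac12e^{\rho t(t+1)}$. Otherwise $t\le\rho^{-1/2}$, and the middle expression is at most $1+\rho t$. In the other direction, $dQ/dP\le1/(1-b)\le e^\rho$. So this pair satisfies all the upper bounds. Its profile $b(1-e^{-\rho})$ exceeds $\delta_\mu(\varepsilon)$ by a factor of order $\rho^{-1/2}\asymp\sqrt{\log(1/\delta_\mu(\varepsilon))}$.

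**Table I.** Limit as $\mu\to0$ of the worst-case $\delta$ divided by the Gaussian $\delta$.

| What is known | $\varepsilon=0.5$ | $1$ | $2$ | $4$ | $8$ |
|---|---|---|---|---|---|
| Rényi upper bounds at all orders above $1$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
| Exact integer moments | 1.04 | 1.16 | 1.62 | 2.95 | 5.89 |
| Fully adaptive discrete Gaussians | 1.01 | 1.04 | 1.16 | 1.62 | 2.95 |

## VI. Discussion and Open Questions

We have determined exactly what the integer moments of the Gaussian mechanism imply about privacy. They leave a gap to the Gaussian profile that no conversion can remove. At high privacy this gap is of third order in $\mu$, while the gap left by upper bounds is of first order.

For $\mathcal M_\rho$ our result is exact at every noise level. For $\mathcal D_\rho$, the upper bounds of Section IV hold at every noise level, but we have found the optimal bound only as $\mu\to0$. We do not know whether a single query with a suitable center is the worst case for each fixed $\mu$.

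The explicit solution relies on the Gaussian values of the moments. Corollary IV.2 covers subsampled mechanisms in the central limit regime. Quantitative versions for a fixed number of steps, and sharp constants for other noise such as the Skellam distribution, remain open. So does the case in which the accountant keeps the divergences in only one direction.

## Appendix: Two Facts From Fourier Analysis

**Lemma A.1.** *Let $(\mathcal C,\Delta)$ be as in Theorem V.1, and let $0<\Omega<2\pi/\Delta$. There is $\kappa>0$ such that for all small $\rho$, all pairs in $\mathcal C$, all $n\in\mathbb Z$ and all $|\omega|\le\Omega$,*
$$\Big|\int e^{i\omega(s-n)}e^{-\rho(s-n)^2}\,d\sigma(s)-e^{-\omega^2/4\rho}\Big|\le e^{-\kappa/\rho}.$$

*Proof.* Assume $\rho\le1$, and consider $\mathcal M_\rho$ first. The entire function
$$\psi(\zeta)=\int e^{-\rho(s-\zeta)^2}\,d\sigma(s)-1$$
vanishes at the integers. Hölder's inequality between consecutive integers gives $\int e^{-\rho(s-x)^2}d\sigma\le e^{\rho/4}$ for real $x$. Thus $|\psi(x+iy)|\le3e^{\rho y^2}$.

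The quotient $\psi(\zeta)/\sin\pi\zeta$ is entire and bounded on the strip $|y|\le\pi/2\rho$. On the edges of the strip its modulus is at most $9e^{-\pi^2/4\rho}$. By the maximum principle for a strip, the same holds inside. The quantity to be bounded equals $e^{-\omega^2/4\rho}|\psi(n+i\omega/2\rho)|$, so it is at most $9e^{-(\pi-|\omega|)^2/4\rho}$.

Now consider $\mathcal D_\rho$. The integral is the characteristic function of $S-n$ under $R^nQ/m_n$. By Lemma II.1, under this law
$$S-n=\sum_t\xi_t,\qquad\xi_t=\frac{v_t(Z_t-c_t)}{2\rho\tau_t^2}.$$
In a continuous round, or if $v_t=0$, the conditional characteristic function of $\xi_t$ is $e^{-\omega^2r_t/4\rho^2}$.

In any other round $|v_t|\ge1$. Hence $\tau_t^2\ge1/2r_t$, and $\theta=\omega r_t/(\rho v_t)$ satisfies $|\theta|\le\Omega$. With $\eta=2\pi-\Omega$, Poisson summation gives the conditional characteristic function as
$$\frac{\sum_ke^{-2\pi ikc_t}e^{-\tau_t^2(\theta-2\pi k)^2/2}}{\sum_ke^{-2\pi ikc_t}e^{-2\pi^2\tau_t^2k^2}}=e^{-\omega^2r_t/4\rho^2}+O\big(e^{-\eta^2/4r_t}\big).$$
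The implied constant depends only on $\Omega$. Telescope the expectations of
$$Y_t=\exp\Big(i\omega\sum_{j\le t}\xi_j-\frac{\omega^2}{4\rho^2}\Big(\rho-\sum_{j\le t}r_j\Big)\Big),$$
which starts at $e^{-\omega^2/4\rho}$ and ends at $e^{i\omega(S-n)}$. The error of round $t$ is multiplied by a factor of modulus at most $1$ that is determined by the past. The total error is therefore $O(\mathbb E\sum_te^{-\eta^2/4r_t})$. For $\rho\le\eta^2/4$, each term is at most $(r_t/\rho)e^{-\eta^2/4\rho}$. So the total is $O(e^{-\eta^2/4\rho})$, whatever the number of rounds. ∎

The next construction follows the method of Graham and Vaaler [17] and Littmann [18].

**Lemma A.2.** *Let $h>0$ and $u=\frac1h-\frac1{e^h-1}\in(0,1)$. There is a continuous integrable function $H_h\ge F_h$ on $\mathbb R$, with Fourier transform supported in $[-2\pi,2\pi]$, such that*
$$\int H_h\,dy=\sum_{j\ge0}F_h(u+j)=C(h)/h^2.$$

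*Proof.* Let $k(t)=t/(1-e^{-t})$. This function is positive and strictly log-concave on $\mathbb R$, since $(\log k)''=-t^{-2}+(2\sinh(t/2))^{-2}<0$. Also $u=k'(h)/k(h)$. Therefore
$$b(t)=e^{-hu}\big(u\,k(t+h)-k'(t+h)\big)$$
has the sign of $t$.

Put $a_j=F_h(u+j)$ and $a_j'=F_h'(u+j)$. Expanding $k$ as a geometric series gives
$$b(t)=\sum_{j\ge0}(ta_j-a_j')e^{-jt}\qquad(t\ge0).$$
At $t=0$ this says $\sum_ja_j'=0$. Consequently $h\sum_ja_j=\sum_je^{-h(u+j)}$, which gives $\sum_ja_j=k(h)e^{-hu}/h^2=C(h)/h^2$. Define
$$H_h(u+z)=\frac{\sin^2\pi z}{\pi^2}\sum_{j\ge0}\Big(\frac{a_j}{(z-j)^2}+\frac{a_j'}{z-j}\Big).$$

Let $e_j(z)=\sin\pi(z-j)/(\pi(z-j))$ and $G_j=\sum_{i\le j}a_i'$. Summation by parts gives
$$H_h(u+z)=\sum_{j\ge0}\big(a_je_j(z)^2+G_je_j(z)e_{j+1}(z)\big).$$
Both $a_j$ and $G_j$ decay exponentially. The $e_j$ are orthonormal, and their Fourier transforms are supported in $[-\pi,\pi]$. Hence $H_h$ is entire and integrable, has the stated Fourier support, and has integral $\sum_ja_j$.

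For $\operatorname{Re}z<0$, termwise integration gives
$$H_h(u+z)=\frac{\sin^2\pi z}{\pi^2}\int_0^\infty e^{zt}b(t)\,dt.$$
So $H_h(y)\ge0$ for $y\le0$. For $-1<\operatorname{Re}z<0$ we have
$$\int_{\mathbb R}e^{zt}k(t)\,dt=\sum_{j\in\mathbb Z}\frac1{(z-j)^2}=\frac{\pi^2}{\sin^2\pi z}.$$
Integration by parts then gives $\int_{\mathbb R}e^{zt}b(t)\,dt=(u+z)e^{-h(u+z)}\pi^2/\sin^2\pi z$. Subtracting,
$$H_h(u+z)-(u+z)e^{-h(u+z)}=-\frac{\sin^2\pi z}{\pi^2}\int_{-\infty}^0e^{zt}b(t)\,dt.$$
Since $b(t)=O(|t|e^t)$ as $t\to-\infty$, this identity continues analytically to $\operatorname{Re}z>-1$. Its right side is nonnegative for real $z>-1$. So $H_h(y)\ge F_h(y)$ for $y\ge0$ as well. ∎
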